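# Observation-driven models with inhibition: sharp conditions for ergodicity and moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the usual observation-driven models for counts, the past acts through a linear filter $h$ whose negative coefficients produce inhibition. We prove a nonlinear Paley–Wiener inequality that turns the stability of such models into a deterministic property of $h$. It holds at any order, in any dimension, and in discrete or continuous time. For the log-linear Poisson GARCH$(p,q)$ model, it gives the exact region, up to a null set, where a light-tailed stationary solution exists. For the negative binomial version, it gives the exact tail index. For nonlinear Poisson autoregressions and Hawkes processes, it gives a stationary solution under a condition $\gamma(h)<1$, which in dimension one follows from $\sup\operatorname{Re}\hat h<1$. For discrete-time filters of finite order, the threshold $\gamma$ is computable and, for almost all coefficients, optimal.

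## 1. Introduction

Many models for dependent counts pass the past observations through a linear filter $h$ and draw the next observation from a law indexed by the output. Examples are the log-linear Poisson autoregression [13], its negative binomial version [18] and, in continuous time, the nonlinear Hawkes process [4]. A main reason for using them is that $h$ may change sign, so that an event can inhibit later ones.

The stability theory makes little use of this feature. With a 1-Lipschitz rate function, contraction arguments require $\|h\|_1<1$ [4, 10]. Comparison arguments discard the inhibition and require $\|h^+\|_1<1$ [6, 8, 22]. Inhibition has been exploited in small systems: two populations with exponential filters [19], two lags [7], and part of the case of three lags [8], where the search for a general condition is the stated aim. On the negative side, Baeumer and Kresin [2] show that stationarity of signed ReLU Hawkes processes is undecidable.

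For the log-linear Poisson GARCH$(p,q)$ model, Sim, Douc and Roueff [20] found a sufficient condition that keeps track of signs. They require that the solutions of

$$x_t=\sum_{j=1}^p a_jx_{t-j}+\sum_{j=1}^q b_jw_{t-j}x_{t-j}\tag{1.1}$$

tend to zero uniformly over all switching sequences $w_t\in\{0,1\}$. Our starting point is that $w_tx_t$ stands for a nonnegative observation, so the switch must be off when $x_t<0$. This leads to the inequality $0\le u\le(h*u)^+$, which makes sense for every integrable filter. We use it to treat three problems.

a) Find an ergodicity condition that accounts for inhibition, whatever the order and the dimension.

b) Decide whether it can be improved, and whether it can be checked.

c) Determine the moments of the stationary solution.

Theorems 5 and 7 answer a). For instance, a Hawkes process with a nondecreasing 1-Lipschitz rate function has a stationary version as soon as

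$$\sup_{\nu\in\mathbb R}\int_0^\infty h(t)\cos(\nu t)\,dt<1,$$

however large $\|h^+\|_1$ may be. The converse parts of Theorems 3–5, together with Theorem 8, answer b). Theorems 3 and 4 answer c) for the log-linear models. They reveal a regime in which Poisson counts have all moments, while negative binomial counts with the same recursion have a power tail. That tail is caused by counts that are too *small* to deliver their inhibition.

In finite dimension, deducing ergodicity from a deterministic skeleton is classical [5]. Here there may be no finite-dimensional state and no exponential decay, and Theorem 6 takes the place of a Lyapunov function. Its proof combines the limit-equation method for Volterra equations [16] with a commutator argument in the manner of Sjöstrand [21]. Our condition $\gamma(h)<1$ is a convolution analogue of strict semimonotonicity of matrices [9]. Its Fourier bound adapts the circle criterion [23], and its periodic formula is an analogue of the Berger–Wang theorem [3]. The tail index is a quasi-potential in the sense of [15].

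Section 2 introduces the models and states the results for three examples. Section 3 contains the general theorems. Proofs are in Section 4, and auxiliary lemmas in Section 5.

## 2. Definitions and Examples

Time is $\mathbb T=\mathbb Z$ or $\mathbb R$, and integrals over $\mathbb Z$ are sums. We write $|\cdot|$ for the Euclidean and operator norms. Inequalities and positive parts are taken entrywise. The constants $c,C>0$ may change from line to line.

### 2.1. Models of finite or infinite order

A *filter* is an integrable function $h:\mathbb T\to\mathbb R^{d\times d}$ that vanishes for $t\le0$. It has *finite order* if $\mathbb T=\mathbb Z$ and $h_j=\mathbf C\mathbf A^{j-1}\mathbf B$ for $j\geq1$, where $\mathbf A$ has spectral radius less than 1. In that case $|h_j|\le C\rho^j$ for some $\rho<1$.

**Definition 1.** Let $G$ be a probability kernel from $\mathbb R^d$ to $\mathbb R_+^d$. Let $\xi=(\xi_t)_{t\in\mathbb Z}$ be a stationary, ergodic and integrable sequence of covariates in $\mathbb R^d$, possibly constant. The *linearly observation-driven model* (LODM) with filter $h$ is

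$$U_t\mid\mathcal F_t\sim G(X_t;\cdot),\qquad X_t=\xi_t+\sum_{j\ge1}h_jU_{t-j},\tag{2.1}$$

where $\mathcal F_t$ is generated by $\xi$ and $(U_s)_{s<t}$. A solution is stationary, or ergodic, if $(\xi,U)$ is.

The LODM$(p,q)$ of [20] has $d=1$, $p,q\ge1$ and

$$X_t=\omega+\sum_{j=1}^pa_jX_{t-j}+\sum_{j=1}^qb_jU_{t-j},\tag{2.2}$$

with $\mathcal F_t$ generated by $(X_s)_{s\le t}$ and $(U_s)_{s<t}$. Whenever (2.2) is used, we assume invertibility:

**(I-1)** The polynomial $\alpha(z)=1-\sum_ja_jz^j$ has no zero in $|z|\le1$.

The associated filter has finite order and is given by $\sum_jh_jz^j=\sum_jb_jz^j/\alpha(z)$. With $\xi=\omega/\alpha(1)$ and $Z_0=(X_{1-p},\dots,X_0,U_{1-q},\dots,U_{-1})$, solving (2.2) gives

$$\Big|X_t-\xi-\sum_{j=1}^th_jU_{t-j}\Big|\le C\rho^t(1+|Z_0|),\qquad t\ge0.\tag{2.3}$$

No moment is assumed of a stationary solution of (2.2).

### 2.2. Orbits, subsolutions and gain

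**Definition 2.** A *subsolution* of $h$ is a bounded measurable $u:\mathbb T_{\le0}\to\mathbb R^d_+$ with $u\le(h*u)^+$ almost everywhere. It is an *orbit* if equality holds. The *gain* of $h$ is

$$\gamma(h)=\sup\{c>0:\ h/c\text{ has a nonzero subsolution}\},\qquad\sup\emptyset=0.$$

We use two conditions, the first of which implies the second.

**(S-0)** The only subsolution is zero.

**(S-1)** The only orbit is zero.

By Theorem 8, (S-0) is equivalent to $\gamma(h)<1$.

For (2.2), let $F:\mathbb R^{p\vee q}\to\mathbb R^{p\vee q}$ be the one-step map of the recursion

$$x_t=\sum_ja_jx_{t-j}+\sum_jb_jx_{t-j}^+ .$$

It is positively homogeneous, so its growth rate

$$\Lambda=\lim_{n\to\infty}\Big(\max_{|x|=1}|F^n(x)|\Big)^{1/n}$$

exists. By Lemma 9, (S-1) is equivalent to $\Lambda<1$, and the set of coefficients with $\Lambda=1$ is Lebesgue-null.

### 2.3. Three examples

A stationary count process $Y$ is *light-tailed* if $\mathbb E\exp(Y_0^\tau)<\infty$ for some $\tau>0$.

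#### 2.3.1. Log-linear Poisson GARCH model

This is (2.2) with $U_t=\ln(1+Y_t)$, where $Y_t$ is conditionally Poisson with mean $e^{X_t}$.

**Theorem 3.** *In the log-linear Poisson GARCH$(p,q)$ model:*

*(i) If $\Lambda<1$, there is a unique stationary solution. It is ergodic and light-tailed.*

*(ii) If $\Lambda>1$, there is no light-tailed stationary solution.*

*(iii) On any compact parameter set where (I-1) holds and $\Lambda<1$, the conditional maximum likelihood estimator of [20, Theorem 4] converges almost surely to the set of parameters that give the true law. It converges to the true parameter if, at that parameter, $z^p\alpha(1/z)$ and $\sum_jb_jz^{q-j}$ have no common root.*

The proof is in Section 4.4.

**Remark 1.** The condition of [20] implies $\gamma(h)<1$, and hence $\Lambda<1$. Indeed, if $u$ is a subsolution, then $x=h*u$ is a bounded solution of (1.1) on $\mathbb Z_{\le0}$ with $w_t\in[0,1]$. Solutions of (1.1) are affine in each $w_t$, so uniform decay over $\{0,1\}$ extends to $[0,1]$, and $x=0$.

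Both implications are strict. The condition of [20] confines the coefficients to a bounded set, whereas $\gamma(h)=0$ for every $h\le0$. Remark 2 gives a filter with $\Lambda<1<\gamma(h)$.

#### 2.3.2. Log-linear negative binomial GARCH model

Keep (2.2) and $U_t=\ln(1+Y_t)$, but let $Y_t$ be conditionally negative binomial with mean $e^{X_t}$ and shape $r>0$. Define

$$\kappa(h)=\inf\Big\{\sum_{t\le0}\big((h*u)_t^+-u_t\big):\ u\text{ is a subsolution and }u_0=1\Big\},\qquad\inf\emptyset=\infty .$$

We call the sum the *cost* of $u$.

**Theorem 4.** *In the log-linear negative binomial GARCH$(p,q)$ model:*

*(i) If $\Lambda<1$, there is a unique stationary solution, and it is ergodic. Moreover $\kappa(h)\in(0,\infty]$ and*

$$\lim_{y\to\infty}\frac{\ln\mathbb P(Y_0>y)}{\ln y}=-r\,\kappa(h).$$

*(ii) If $\Lambda>1$, every stationary solution has $\mathbb EY_0^\tau=\infty$ for all $\tau>0$.*

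*(iii) A light-tailed stationary solution exists if and only if $\gamma(h)<1$. If $\gamma(h)>1$, then $\kappa(h)<\infty$.*

The proof is in Section 4.5. Apart from the cases $\Lambda=1$ and $\tau=r\kappa(h)$, a stationary solution with a finite moment of order $\tau$ therefore exists exactly when $\Lambda<1$ and $\tau<r\kappa(h)$.

**Remark 2.** Power tails do occur. Take $a=0$ and $b=(1/4,-9,2)$, so that $u=x^+$ obeys

$$u_t=(u_{t-1}/4-9u_{t-2}+2u_{t-3})^+ .$$

Suppose that $u_t=0$. Then

$$u_{t+2}=u_{t+1}/4+2u_{t-1}\le\max(u_{t-2}/2,\,2u_{t-1}),\qquad u_{t+3}\le u_{t+2}/4,\qquad u_{t+4}=0 .$$

Iterating, $u_{t+2+4k}\le2^{-k}u_{t+2}$, and $u$ tends to zero.

If $u$ never vanishes, it solves the linear recurrence with characteristic polynomial $z^3-z^2/4+9z-2$. This has one root in $(0,1/4)$ and two nonreal roots of larger modulus. Positivity excludes the latter, so again $u$ tends to zero. Continuity, homogeneity and compactness of the unit sphere give $\Lambda<1$.

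On the other hand, $u=\mathbf 1_{3\mathbb Z}$ shows that $\gamma(h)\ge2$. The subsolution with $u_{3k}=2^k$ and zeros elsewhere has cost $1/4$. Thus the Poisson model has all moments, while the negative binomial model has infinite mean whenever $r<4$.

#### 2.3.3. Poisson autoregressions and Hawkes processes

Let $\phi_1,\dots,\phi_d:\mathbb R\to\mathbb R_+$ be Lipschitz, with arbitrary constants, and put $\phi(x)=(\phi_i(x^i))_{i\le d}$.

The *Poisson autoregression* is (2.1) with $U_t=Y_t$, where the coordinates of $Y_t$ are conditionally independent and Poisson with means $\phi(X_t)$. It includes PARX models with coefficients of either sign.

The *Hawkes process* is a simple $d$-variate point process $N$ on $\mathbb R$ whose intensity, given its own history, is $\phi(X_t)$ with $X_t=\int h(t-s)\,N(ds)$.

**Theorem 5.** *Let $h$ be a filter and assume one of the following, as $|x|\to\infty$:*

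*(a) $\phi_i(x)\le x^++o(|x|)$ for all $i$, and $\gamma(h)<1$;*

*(b) $\phi_i(x)=x^++o(|x|)$ for all $i$, and (S-1) holds.*

*Then, for both the Poisson autoregression and the Hawkes process:*

*(i) There is a stationary solution with finite mean.*

*(ii) If $\int t\,|h(t)|\,dt<\infty$, it is the only such solution, and it is ergodic.*

*The threshold in (a) is optimal:*

*(iii) For Lebesgue-almost every $(a,b)$ satisfying (I-1) and $\gamma(h)>1$, there is a Lipschitz $\phi$ with $1\le\phi(x)\le1+x^+$ for which the Poisson autoregression (2.2) has no stationary solution.*

The proof is in Section 4.6. Nondecreasing 1-Lipschitz functions satisfy the growth bound in (a). The ReLU and softplus functions satisfy the one in (b). Other slopes are absorbed by rescaling the rows of $h$.

**Remark 3.** Here are three comparisons with earlier conditions. They use Theorem 8(ii).

(1) For $h(t)=-ce^{-t}\cos t$ on $t>0$, we have $\operatorname{Re}\hat h\le0$. So $\gamma(h)=0$ for all $c>0$, although $\|h^+\|_1$ is proportional to $c$.

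(2) For $h(t)=k(t)W$ with $k$ a probability density, $\gamma(h)\le|W|$. If $W$ has independent symmetric entries $\pm\sigma/\sqrt d$, then $|W|\to2\sigma$ in probability, while the spectral radius of $W^+$ grows like $\sigma\sqrt d/2$. The admissible interaction strength is thus of order $\sqrt d$ times that of [4, 22]. Operator norms were used for first-order log-linear models in [14].

(3) For $h=(b_1,b_2,0,\dots)$, the gain is $b_2^+$ if $b_1\le0$, and $\max_{0\le s\le1}(b_1s+b_2s^2)$ otherwise. The lower bounds come from $u=\mathbf 1_{2\mathbb Z}$ and $u_t=s^{-t}$. The upper bound is $\|h^+\|_1$, except when $b_1>0>b_2$. In that case, a subsolution of $h/c$ with $u_0>0$ is positive everywhere. Its ratios $s_t=u_{t-1}/u_t$ satisfy $c\le s_t(b_1+b_2s_{t-1})$, so $c\le b_1s+b_2s^2$ for $s=\inf_ts_t\le1$. The set $\{\gamma<1\}$ is exactly the stability region found in [7].

**Remark 4.** Some questions remain open. We do not treat $\Lambda=1$ in Theorem 3, and we do not exclude heavy-tailed solutions when $\Lambda>1$. The function $\phi$ in Theorem 5(iii) is not monotone, and that converse is proved in discrete time only.

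## 3. General Results

### 3.1. A nonlinear Paley–Wiener inequality

For $\ell\in\{0,1\}$, let $\Delta_\ell(x,u)$ be the distance from $u$ to the box $[\ell x^+,x^+]$. It is positively homogeneous and 1-Lipschitz in each argument. For a function $u$, set

$$\bar u(t)=\int_{(t-1,t]}|u(s)|\,ds,$$

which equals $|u_t|$ in discrete time.

**Theorem 6.** *Condition (S-$\ell$) holds if and only if there is a finite measure $K$ on $\mathbb T_{\ge0}$ with the following property. For every $u:\mathbb T_{\le0}\to\mathbb R^d_+$ with $\sup\bar u<\infty$, the defect $e=\Delta_\ell(h*u,u)$ satisfies*

$$\bar u(t)\le\int\bar e(t-s)\,K(ds),\qquad t\le0.\tag{3.1}$$

*If $h$ decays geometrically, $K$ can be chosen with an exponential moment.*

The classical Paley–Wiener theorem gives an integrable resolvent for a stable linear Volterra equation [16]. Here one integrable kernel dominates all approximate solutions of a nonlinear equation.

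By translation, (3.1) applies on any half-line $\mathbb T_{\le t}$. Summing it over $t,t-1,\dots$ and writing $\|K\|$ for the mass of $K$, we get

$$\int_{(-\infty,t]}|u|\le\|K\|\int_{(-\infty,t]}e.\tag{3.2}$$

### 3.2. Ergodicity

Consider the following assumptions on (2.1).

**(A-1)** The kernel $G$ is weak Feller.

**(A-2)** For some $\ell\in\{0,1\}$, (S-$\ell$) holds, and for each $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\int\Delta_\ell(x,u)\,G(x;du)\le\varepsilon|x|+C_\varepsilon\quad\text{for all }x .$$

**(A-3)** Either (a) or (b) holds.

(a) $\sum_jj|h_j|<\infty$, and $d_{\rm TV}(G(x;\cdot),G(x';\cdot))\le1-e^{-C|x-x'|}$.

(b) The filter decays geometrically, the laws $G(x;\cdot)$ are mutually equivalent, and $d_{\rm TV}(G(x;\cdot),G(x';\cdot))\le Ce^{C|x|}|x-x'|$ for $|x-x'|\le1$.

**Theorem 7.** *Under (A-1) and (A-2), the model (2.1) has a stationary solution with $\mathbb E|U_0|<\infty$. If (A-3) also holds, it is the only such solution, and it is ergodic. For the model (2.2), under (A-2), every stationary solution has finite mean and satisfies (2.1).*

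### 3.3. Evaluating the gain

A *cycle* is a nonzero sequence $u:\mathbb Z\to\mathbb R^d_+$ with $u_{t+T}=\mu u_t$ for some integer $T\ge1$ and some $\mu>1$. Its *gain* is

$$\min\{(h*u)^i_t/u^i_t:\ u^i_t>0\},$$

a minimum of finitely many numbers. Write $\hat g(\nu)=\int e^{-i\nu t}g(t)\,dt$.

**Theorem 8.** *Let $h$ be a filter.*

*(i) Condition (S-0) holds if and only if $\gamma(h)<1$.*

*(ii) The gain $\gamma(h)$ is at most the spectral radius of $\int h^+$. For every filter $g\ge h$,*

$$\gamma(h)\le\sup_\nu\lambda_{\max}\Big(\frac{\hat g(\nu)+\hat g(\nu)^*}2\Big).$$

*(iii) If $h$ has finite order, then $\gamma(h)$ is the supremum of $0$ and the gains of all cycles.*

*(iv) There is an algorithm that computes $\gamma(h)$ to any prescribed accuracy from rational matrices $\mathbf A,\mathbf B,\mathbf C$ representing a filter of finite order.*

## 4. Postponed Proofs

### 4.1. Proof of Theorem 6

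Taking $e=0$ in (3.1) gives (S-$\ell$). Conversely, assume (S-$\ell$). Put $\|u\|=\sup_{t\le0}\bar u(t)$. Since $\overline{h*u}\le|h|*\bar u$, we have $\|h*u\|\le\|h\|_1\|u\|$.

**Step 1.** We show that $\|u\|\le C_0\|e\|$ for some constant $C_0$. Otherwise, after scaling, translating and restricting, there are $u_n\ge0$ with

$$\|u_n\|\le1,\qquad\bar u_n(0)\ge1/2,\qquad\|e_n\|\to0 .$$

If $h'$ is a continuous filter with compact support, the functions $h'*u_n$ are uniformly bounded and equicontinuous. Approximating $h$ by such filters shows that $x_n=h*u_n$ is relatively compact in $L^1[-T,0]$ for each $T$. Along a subsequence, $x_n\to x$ in all these spaces.

As $|u_n|\le|x_n|+e_n$, the $u_n$ are locally uniformly integrable. So we may also assume that $u_n\to u$ weakly in each $L^1[-T,0]$. Then $\|u\|\le1$, and the same approximation gives $x=h*u$. The inequalities $\ell x_n^+-e_n\le u_n\le x_n^++e_n$ pass to the limit and give $\ell x^+\le u\le x^+$. Also $u\ne0$, because $\sum_i\int_{(-1,0]}u_n^i\ge1/2$.

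To see that $u$ is bounded, write $|h|=h_1+h_2$ with $h_1,h_2\geq0$, where $h_1$ is bounded with bounded support and $\|h_2\|_1\le1/2$. Then $|u|\le C+h_2*|u|$. Iteration gives $|u|\le2C+h_2^{*n}*|u|$, and the last term tends to zero in $\|\cdot\|$. Thus $u$ contradicts (S-$\ell$).

**Step 2.** We localize this estimate. For an integer $R\ge1$, put

$$h_R(s)=|h(s)|\min(1,s/R),\qquad M_u(t)=\sup_{t-R<s\le t}\bar u(s).$$

Fix $t\le0$. Let $\chi$ be $0$ up to $t-3R$, equal to $1$ from $t-2R$ on, and affine in between. By homogeneity, on $\mathbb T_{\le t}$,

$$\Delta_\ell(h*(\chi u),\chi u)\le\chi e+|h*(\chi u)-\chi\,(h*u)|\le(e+h_R*|u|)\,\mathbf 1_{(t-3R,t]} .$$

Apply Step 1 to $\chi u$ on this half-line. With $A=C_0(\delta_0+\delta_R+\delta_{2R})$, we obtain

$$M_u\le A*M_e+A*h_R*M_u.\tag{4.1}$$

**Step 3.** By dominated convergence, $\|h_R\|_1\to0$ as $R\to\infty$. Choose $R$ with $3C_0\|h_R\|_1\le1/2$. Since $M_u$ is bounded, (4.1) can be iterated. As $\bar u\le M_u$ and $M_e(t)\le\sum_{i=0}^R\bar e(t-i)$, we get (3.1) with

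$$K=\sum_{n\ge0}(A*h_R)^{*n}*A*\sum_{i=0}^R\delta_i .$$

If $h$ decays geometrically, then $\int e^{\eta s}(A*h_R)(s)\,ds<1$ for small $\eta>0$. Hence $K$ has an exponential moment. ∎

### 4.2. Proof of Theorem 7

**Existence.** The *process started at rest* has $U_t=0$ for $t<0$ and follows (2.1) for $t\ge0$. Its defect vanishes for $t<0$, and

$$e_t\le\Delta_\ell(X_t,U_t)+|\xi_t|,\qquad t\ge0.\tag{4.2}$$

By (A-2) and induction, $m_n=\sum_{t<n}\mathbb E|U_t|$ is finite. From (3.2),

$$m_n\le\|K\|\big(\varepsilon\|h\|_1m_n+nC_\varepsilon+n(1+\varepsilon)\mathbb E|\xi_0|\big).$$

A small $\varepsilon$ gives $m_n\le Cn$.

Shift $(\xi,U)$ by an independent uniform element of $\{0,\dots,n-1\}$. The shifted process has $\mathbb E|U_t|\le2C$ for all $t\le n$. So its laws are tight as $n\to\infty$, and any limit point is stationary with finite mean.

The partial sums of the series defining $X_0$ converge in $L^1$, uniformly in $n$. Hence $(\xi,U,X_0)$ converges jointly along the subsequence. Let $f$ be bounded and continuous. Let $H$ be a bounded continuous function of finitely many covariates and finitely many $U_t$ with $t<0$. By (A-1), the identity $\mathbb E[Hf(U_0)]=\mathbb E[H\,Gf(X_0)]$ passes to the limit. The limit therefore solves (2.1).

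We record a consequence for later use. If $f\ge0$ is continuous, a bound $\sup_t\mathbb Ef(U_t)\le C$ for the process started at rest also holds for this stationary solution.

**Uniqueness.** Take two stationary solutions with finite mean. Realize the first one, $U$, and the past $(U'_t)_{t<0}$ of the second, with the same $\xi$ and independently given $\xi$. For $t\ge0$, set

$$D_t=\sum_{j>t}h_j(U'_{t-j}-U_{t-j}).$$

This is the difference of the two hidden variables if the observations agree on $[0,t)$.

Let $1-q_t$ be the density of $G(X_t;\cdot)\wedge G(X_t+D_t;\cdot)$ with respect to $G(X_t;\cdot)$, evaluated at $U_t$. The conditional mean of $q_t$ given $\mathcal F_t$ and $(U'_s)_{s<0}$ is the total variation distance between these two laws. Under the measure $\prod_{t\ge0}(1-q_t)\cdot\mathbb P$, the law of $(\xi,(U_t)_{t\ge0})$ lies below the corresponding law of each solution. We check that this measure is nonzero.

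Under (A-3)(a), $\sum_t|D_t|$ is finite almost surely, and the total mass is at least $\mathbb E\exp(-C\sum_t|D_t|)>0$.

Under (A-3)(b), $D_t$ decays geometrically and $X_t/t\to0$ almost surely. So the conditional means of the $q_t$ are summable, and hence so are the $q_t$. Equivalence gives $q_t<1$, and the product is almost surely positive.

Lemma 11 now gives uniqueness and ergodicity.

**Finite order.** Take any stationary solution of (2.2). By (2.3), the estimate of $m_n$ applies to $U_t\mathbf 1_{t\ge0}$ conditionally on $\mathcal F_0$, and gives

$$\sum_{t=0}^{n-1}\mathbb E[U_t\mid\mathcal F_0]\le Cn+C(1+|Z_0|).$$

Stationarity and the reverse Fatou lemma yield $\mathbb E[U_0\wedge M]\le C$ for every $M$. Thus $\mathbb EU_0<\infty$. Moving the time origin in (2.3) to $-\infty$ gives (2.1). ∎

### 4.3. Proof of Theorem 8

*Proof of (i).* Clearly $\gamma(h)<1$ implies (S-0). Assume (S-0), and let $u\neq0$ be a subsolution of $h/c$, so that $c<1$. Its defect for $h$ is at most $(1-c)|u|$. Theorem 6 gives $1\le\|K\|(1-c)$, which keeps $c$ away from 1.

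*Proof of (ii).* Let $u\ne0$ be a subsolution of $h/c$. The vector $m$ of essential suprema of its coordinates satisfies $cm\le(\int h^+)m$. This gives the first bound.

Let $\beta$ be the supremum in the second bound, and suppose that $c>\beta$. Wherever $u^i>0$, we have $cu^i\le(h*u)^i\le(g*u)^i$. Hence $c|u|^2\le u\cdot(g*u)$.

Fix $t\le0$. Let $\chi$ rise linearly from $0$ at $t-2R$ to $1$ at $t-R$, and be constant elsewhere. Put $v=\chi u\mathbf 1_{(-\infty,t]}$ and define $g_R$ as in Section 4.1. Then

$$c|v|^2\le v\cdot(g*v)+|v|\,(g_R*|u|).$$

Set $Q_R=\sup_{s\le0}\|u\|_{L^2(s-R,s]}$, which is finite and positive. The Plancherel, Cauchy–Schwarz and Minkowski inequalities give

$$(c-\beta)\|v\|_2\le2\|g_R\|_1Q_R .$$

Taking the supremum over $t$ yields $c-\beta\le2\|g_R\|_1$. This fails for large $R$.

*Proof of (iii).* A cycle of gain $c>0$ restricts to a nonzero subsolution of $h/c$. Conversely, let $0<c'<c<\gamma(h)$. We construct a cycle of gain greater than $c'$.

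**Step 1: a stationary trajectory.** Take a subsolution of $h/c$ with $u_0\ne0$, and set $z_t=\sum_{j\ge1}\mathbf A^{j-1}\mathbf Bu_{t-j}$. Then

$$z_{t+1}=\mathbf Az_t+\mathbf Bu_t,\qquad0\le cu_t\le(\mathbf Cz_t)^+.\tag{4.3}$$

The $z_t$ are bounded. They are nonzero for $t\le0$, since zero is absorbing in (4.3). The triples

$$(\hat z_t,\hat u_t,\sigma_t)=\big(z_t/|z_t|,\ u_t/|z_t|,\ |z_{t+1}|/|z_t|\big)$$

lie in a compact set and satisfy the closed relations

$$\sigma_t\hat z_{t+1}=\mathbf A\hat z_t+\mathbf B\hat u_t,\qquad0\le c\hat u_t\le(\mathbf C\hat z_t)^+ .$$

Average the shifts of this sequence over $-n\le t<0$ and take a limit point. This gives a stationary process on $\mathbb Z$ satisfying the same relations. Upper semicontinuity of the logarithm gives

$$\mathbb E\ln\sigma_0\ge\liminf_n n^{-1}\ln(|z_0|/|z_{-n}|)\ge0 .$$

Pass to an ergodic component with $\mathbb E\ln\sigma_0\ge0$.

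Define $\Sigma_0=1$ and $\Sigma_{t+1}=\sigma_t\Sigma_t$ for $t\in\mathbb Z$. From now on, let $z_t=\Sigma_t\hat z_t$ and $u_t=\Sigma_t\hat u_t$. These satisfy (4.3), and $\Sigma_{-n}\le e^{o(n)}$ by the ergodic theorem. Hence $\mathbf A^nz_{-n}\to0$. Writing $\mathbf B_i$ for the columns of $\mathbf B$, it follows that $z_0$ belongs to

$$E=\operatorname{span}\{\mathbf A^{j-1}\mathbf B_i:\ j\ge1,\ u^i_{-j}>0\}.$$

**Step 2: recurrence.** By countability, there are an integer $m$, a set $I\subset\{1,\dots,m\}\times\{1,\dots,d\}$ and $\eta>0$ such that the following event has positive probability:

- the positive entries $u^i_{-j}$ with $1\le j\le m$ are exactly those with $(j,i)\in I$;
- these entries are all at least $\eta$;
- the vectors $\mathbf A^{j-1}\mathbf B_i$, $(j,i)\in I$, span $E$.

Given $\varepsilon\in(0,1/2)$, shrink this event to one of positive probability, $\Omega_\varepsilon$, on which the values of $\hat z_0$ have diameter at most $\varepsilon$.

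There is a sample point in $\Omega_\varepsilon$ that returns to $\Omega_\varepsilon$ at some time $T>m$ with $\Sigma_T\ge1-\varepsilon$. If $\mathbb E\ln\sigma_0>0$, this follows from Poincaré recurrence and the ergodic theorem. If $\mathbb E\ln\sigma_0=0$, it follows from Atkinson's theorem [1]. That theorem says that, for a centered integrable function on an ergodic system, almost every point of a set of positive measure returns to the set infinitely often with Birkhoff sum in any prescribed neighborhood of zero.

**Step 3: closing.** Put $\mu=\max(1,\Sigma_T)$. The vector $\mu z_0-z_T$ lies in the span of the vectors indexed by $I$, and its norm is at most $3\varepsilon\Sigma_T$. We can therefore make $z_T=\mu z_0$ by changing the entries $u^i_{T-j}$, $(j,i)\in I$, by $O(\varepsilon\Sigma_T)$.

This changes $\mathbf Cz_t$ by $O(\varepsilon\Sigma_T)$, and only for $t>T-m$. The positive entries in that window were at least $\eta\Sigma_T$. For small $\varepsilon$ they stay positive, and

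$$c'u_t^i<(\mathbf Cz_t)^i\quad\text{whenever }u_t^i>0,\ 0\le t<T .$$

Extend by $(z_{t+T},u_{t+T})=\mu(z_t,u_t)$. The extension is bounded on $\mathbb Z_{\le0}$, so $\mathbf Cz=h*u$. It has $u\neq0$, because $z_0\ne0$ forces $I\ne\emptyset$.

With the support fixed, the gain depends continuously on $\mu\ge1$ and on the positive entries in one period. If $\mu=1$, we increase it slightly. This gives the required cycle.

*Proof of (iv).* By the continuity just noted, cycles with rational data suffice in (iii). Their gains can be computed exactly, since

$$z_0=(\mu\,\mathrm{Id}-\mathbf A^T)^{-1}\sum_{t=0}^{T-1}\mathbf A^{T-1-t}\mathbf Bu_t ,$$

where $\mathbf A^T$ is the $T$th power. Enumerating them, and starting from $0$, gives lower bounds converging to $\gamma(h)$.

For upper bounds, we claim that $\gamma(h)<c$ if and only if, for some $n$, every trajectory of (4.3) satisfies $|z_n|_\infty\le|z_0|_\infty/2$. Such a contraction excludes nonzero subsolutions of $h/c$, so $\gamma(h)<c$ by (i). Conversely, let $\gamma(h)<c$. Along a trajectory, $u\mathbf 1_{t\ge0}$ has defect at most $|\mathbf C\mathbf A^tz_0|/c$ for the filter $h/c$. By Theorem 6, $u_t$ and hence $z_t$ decay geometrically, uniformly over $|z_0|\le1$.

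For rational $c$ and given $n$, the contraction is decided by finitely many linear programs, obtained by fixing the signs of the $(\mathbf Cz_t)^i$. Enumerating $(c,n)$ gives upper bounds converging to $\gamma(h)$. Stop when the two bounds are close enough. ∎

### 4.4. Proof of Theorem 3

*Proof of (i).* Lemmas 9 and 10 allow us to apply Theorem 7 with $\ell=1$. It remains to bound the tail.

For the process started at rest, put $\zeta_t=\Delta_\ell(X_t,U_t)$ for $t\ge0$, and $\zeta_t=0$ otherwise. By (3.1) and (4.2),

$$U_t\le\sum_{j\ge0}K_j(\zeta_{t-j}+|\xi|).$$

The function $\Phi(s)=\exp(e^{s/2})$ is convex and increasing, and $\sup_t\mathbb E\Phi(\zeta_t)<\infty$ by Lemma 10(i)–(ii). Jensen's inequality gives

$$\sup_t\mathbb E\,\Phi\big(U_t/\|K\|-|\xi|\big)<\infty.\tag{4.4}$$

This bound passes to the stationary solution, which is therefore light-tailed.

*Proof of (ii).* Consider a stationary solution. By Lemma 9, there is an orbit $u$ with $u_0=1$ and $u_t\to0$ as $t\to-\infty$. Fix $\varepsilon>0$, choose $n$ such that $u_t\le\varepsilon$ for $t\le-n$, and let $m>n$.

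Choose $M$ such that $\mathbb P(|Z_0|\le M)\ge1/2$ and, using Lemma 10, such that $\mathbb P(|U_t-X_t^+|\le M\mid\mathcal F_t)\ge1/2$. For large $R$, consider the event

$$|Z_{-m}|\le M,\qquad Y_t=\lfloor e^{Ru_t}\rfloor\quad(-m\le t\le-n),\qquad|U_t-X_t^+|\le M\quad(-n<t\le0).$$

For $-m\le t\le-n$, (2.3) gives $|X_t|\le C+\varepsilon R\|h\|_1$. So each prescribed value has conditional probability at least $\exp(-e^{C_1\varepsilon R})$, where $C_1=2+\|h\|_1$.

On the event, $D_t=|U_t-Ru_t|$ is at most 1 for $-m\le t\le-n$. For $-n<t\le0$, the orbit equation and (2.3) give

$$D_t\le C+CR\rho^{m-n}+\|h\|_1\max_{-m\le s<t}D_s .$$

Hence $D_0\le C_n(1+R\rho^{m-n})$, with $C_n$ independent of $m$ and $R$. Fix $m$ so large that $D_0\le R/2$ for all large $R$. Then

$$\mathbb P(U_0\ge R/2)\ge2^{-n-1}\exp\big(-(m+1)e^{C_1\varepsilon R}\big).$$

Thus $\mathbb E\exp(Y_0^\tau)=\infty$ for $\tau>2C_1\varepsilon$, and $\varepsilon$ is arbitrary.

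*Proof of (iii).* The proofs of assertions (ii) and (iii) of [20, Theorem 4] use the switching condition only through three consequences. These are (I-1), the existence and uniqueness of the stationary solution, and $\mathbb Ee^{\tau|X_0|}<\infty$ for all $\tau>0$. The first two hold here. The third follows from $X=\xi+h*U$, Jensen's inequality and (4.4). ∎

### 4.5. Proof of Theorem 4

**A lower bound for paths.** Consider any stationary solution. Let $v_0,\dots,v_n\ge0$ be deterministic, and put $v_t=0$ for $t<0$. Suppose that $v_t\le(h*v)_t+A$ whenever $v_t>0$. We claim that

$$\mathbb P(U_0\ge v_n-1)\ge c_A^{\,n+1}\exp\Big(-r\sum_{t=0}^n\big((h*v)_t^+-v_t\big)\Big),\tag{4.5}$$

where $c_A>0$ does not depend on $n$ or $v$.

Fix $M$ with $\mathbb P(|Z_0|\le M)\ge1/2$. If $|Z_0|\le M$ and $|U_s-v_s|\le1$ for $0\le s<t$, then $|X_t-(h*v)_t|\le C$ by (2.3). Apply Lemma 10(iii) successively at $t=0,\dots,n$. Stationarity then gives (4.5).

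Now let $u$ be a summable subsolution with $u_0=1$ and cost $k$. The sequence $w_n=\sum_{j\ge1}\rho^ju_{-n-j}$ is summable. Given $\varepsilon>0$, for every large $R$ there is therefore an $n\in[\varepsilon R/2,\varepsilon R]$ with $Rw_n\le1$. Put $v_t=Ru_{t-n}$ for $0\le t\le n$. Then

$$|(h*v)_t-R(h*u)_{t-n}|\le CRw_n\le C,$$

with $C$ independent of $\varepsilon$ and $R$. Apply (4.5), and let $R\to\infty$ and then $\varepsilon\to0$. This gives

$$\liminf_{R\to\infty}R^{-1}\ln\mathbb P(U_0\ge R)\ge-rk.\tag{4.6}$$

*Proof of (i).* Existence, uniqueness and ergodicity follow from Theorem 7 and Lemmas 9 and 10.

Take $K$ from Theorem 6 with $\ell=1$. The cost of a subsolution is the sum of its defects. So (3.1) shows that $\kappa(h)\ge1/\|K\|$ and that subsolutions of finite cost are summable. The lower bound on the tail is then (4.6).

For the upper bound, fix $0<k<\kappa(h)$. For a bounded $u\ge0$, split the defect as $s+s'$, where

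$$s=\big((h*u)^+-u\big)^+,\qquad s'=\big(u-(h*u)^+\big)^+ .$$

We claim that there is an $n$ such that every such $u$ satisfies

$$u_0\le\sum_{j\ge0}e^{-j/n}\big(s_{-j}/k+n\,s'_{-j}\big).\tag{4.7}$$

Otherwise, for each $n$ there is a sequence $u^{(n)}$ with $u_0^{(n)}=1$ for which the right side is less than 1. Its defect at time $-j$ is at most $(k+1)e^{j/n}$. Since $K$ has an exponential moment, $u^{(n)}_{-j}\le Ce^{j/n}$ for large $n$.

A subsequence therefore converges pointwise to a bounded $u$, and $h*u^{(n)}\to h*u$ by dominated convergence. The limit has $u_0=1$ and $s'=0$. By Fatou's lemma, its cost is at most $k$. This contradicts $k<\kappa(h)$.

Apply (4.7) to the process started at rest. With $\zeta_t=(X_t^+-U_t)^+/k+n(U_t-X_t^+)^+$, it gives

$$U_t\le C+\sum_{j=0}^te^{-j/n}\zeta_{t-j}.$$

For $0<\tau<rk$, Lemma 10(i)–(ii) gives $\mathbb E[e^{\tau\zeta_t}\mid\mathcal F_t]\le C'$. By Jensen's inequality, $\mathbb E[e^{w\tau\zeta_t}\mid\mathcal F_t]\le(C')^w$ for $w\in[0,1]$. Since $\sum_je^{-j/n}<\infty$, successive conditioning yields $\sup_t\mathbb Ee^{\tau U_t}<\infty$. The stationary solution thus has $\mathbb EY_0^\tau<\infty$ for every $\tau<r\kappa(h)$, which is the upper bound.

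*Proof of (ii).* Lemma 9 provides a summable orbit with $u_0=1$. Its cost is zero, so (4.6) excludes every positive moment of $Y_0$.

*Proof of (iii).* Suppose that $\gamma(h)<1$. Then (S-0) holds, and so $\Lambda<1$. The argument leading to (4.4) applies with $\ell=0$, because $\Delta_0(X_t,U_t)=(U_t-X_t^+)^+$ is controlled by Lemma 10(i) alone. The stationary solution is light-tailed.

Suppose that $\gamma(h)\ge1$. By Theorem 8(i), there is a subsolution with $u_0=1$. Put $v_t=t\,u_{t-n}$ for $0\le t\le n$. Then

$$|(h*v)_t-t\,(h*u)_{t-n}|\le\sup u\cdot\sum_jj|h_j| .$$

So (4.5) gives $\mathbb P(U_0\ge n-1)\ge e^{-Cn^2}$, and no stationary solution is light-tailed.

Finally, if $\gamma(h)>1$, Theorem 8(iii) gives a cycle of gain greater than 1. It decays geometrically at $-\infty$, so after a shift and a rescaling it is a subsolution of finite cost with $u_0=1$. ∎

### 4.6. Proof of Theorem 5

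Take $\ell=0$ in case (a) and $\ell=1$ in case (b). Then (S-$\ell$) holds, and $\Delta_\ell(x,\phi(x))\le\varepsilon|x|+C_\varepsilon$ for every $\varepsilon>0$.

*Proof of (i) and (ii) in discrete time.* A Poisson variable of mean $\lambda$ has mean absolute deviation at most $\sqrt\lambda$. Two Poisson laws are within $1-e^{-|\lambda-\lambda'|}$ in total variation. So (A-1), (A-2) and the kernel bound in (A-3)(a) hold, and Theorem 7 applies.

*Proof of (i) in continuous time.* Let $\Pi$ be a unit Poisson measure on $\mathbb R\times\mathbb R_+\times\{1,\dots,d\}$. For a predictable $\lambda$, let $\Pi[\lambda]$ be the point process of its atoms $(t,y,i)$ with $y\le\lambda^i_t$. For any locally integrable input $I$, Picard iteration gives a unique solution on $(0,\infty)$ of

$$N=\Pi[\phi(I+h*N)],\tag{4.8}$$

with locally finite mean [4, 11].

Take $I=0$, and let $\lambda$ be the intensity, set to zero for $t\le0$. Put $dM=dN-\lambda\,dt$ and $m(T)=\mathbb E\sum_iN^i(0,T]$. For $t>0$, the defect of $\lambda$ satisfies

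$$\Delta_\ell(h*\lambda,\lambda)\le\varepsilon|h*N|+C_\varepsilon+|h*dM| .$$

Write $h=h_1+h_2$, with $h_1$ square integrable and $\|h_2\|_1\le\varepsilon$. The martingale isometry and the Cauchy–Schwarz inequality give

$$\mathbb E\int_0^T|h*dM|\le\|h_1\|_2\sqrt{T\,m(T)}+2\varepsilon\,m(T).$$

Hence, by (3.2),

$$m(T)\le\sqrt d\,\|K\|\Big(\varepsilon(\|h\|_1+2)\,m(T)+C_\varepsilon T+\|h_1\|_2\sqrt{T\,m(T)}\Big).$$

A small $\varepsilon$ yields $m(T)\le CT$.

Shift $(N,\Pi)$ by an independent uniform time in $[0,T]$. The shifted $N$ has mean density at most $2C$ on $(-\infty,T]$. The laws are therefore tight for the vague topology, and a limit point as $T\to\infty$ is stationary with finite intensity. For each $t$, the part of $\Pi$ after $t$ remains independent of the part of $(N,\Pi)$ before $t$. So, in the limit, $\Pi$ is Poisson for the joint filtration.

It remains to identify the limit. Choose continuous filters $h^{(k)}\to h$ in $L^1$ with compact support in $(0,\infty)$, and put $\lambda^{(k)}=\phi(h^{(k)}*N)$. For a bounded open interval $J\subset(0,\infty)$ and large $T$, the shifted processes satisfy

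$$\mathbb E\,\big|N-\Pi[\lambda^{(k)}]\big|(J)\le C\,|J|\,\|h-h^{(k)}\|_1,\tag{4.9}$$

where the left side is the expected total variation on $J$.

The map $(N,\Pi)\mapsto\Pi[\lambda^{(k)}]$ is continuous wherever $\Pi$ has no atom on the graph of $\lambda^{(k)}$. By predictability, this holds almost surely in the limit. Total variation on $J$ is lower semicontinuous, so (4.9) passes to the limit. Letting $k\to\infty$ gives $N=\Pi[\phi(h*N)]$ on $J$, and then on $\mathbb R$ by stationarity.

*Proof of (ii) in continuous time.* We use the coupling of [4]. The intensity determines the law of a point process [17]. So, given its past, a stationary solution has on $(0,\infty)$ the law of (4.8) with

$$I(t)=\int_{(-\infty,0]}h(t-s)\,N(ds).$$

The moment condition on $h$ gives $\mathbb E\int_0^\infty|I|<\infty$.

Drive two solutions, with inputs $I$ and $I'$, by the same $\Pi$. Their first discrepancy occurs at rate at most $C|I-I'|$. They therefore coincide on $(0,\infty)$ with conditional probability at least $\exp(-C\int_0^\infty|I-I'|)>0$. Lemma 11 applies.

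*Proof of (iii).* For almost every $(a,b)$, the numbers $h_j$, $j\ge1$, are nonzero and pairwise distinct. Indeed, $h_j$ and $h_j-h_k$ are polynomials in $(a,b)$ that do not vanish at $a=(1/2,0,\dots)$, $b=(1,0,\dots)$. Fix such coefficients with $\gamma(h)>1$.

By Theorem 8(iii), there is a cycle $u$ of gain greater than 1. With $S=\{0\le j<T:u_j>0\}$, the sequence $x=h*u$ is

$$x_t=\sum_{j\in S}u_j\sum_{k\in\mathbb Z}h_{t-j-kT}\,\mu^k .$$

As analytic functions of $\mu>1$ and $(u_j)_{j\in S}$, none of the $x_t$, and none of the $x_t-x_s$ with $s\neq t$, vanishes identically. After a small perturbation, the $x_t$ are therefore nonzero and distinct, and the gain still exceeds 1.

Put $\beta=\mu^{1/T}$. Since $x_{t+T}=\mu x_t$, there is $\eta>0$ such that the intervals

$$J_t=[x_t-2\eta\beta^t,\ x_t+2\eta\beta^t]$$

are disjoint and avoid zero, with $u_t\le\min J_t$ whenever $u_t>0$. Let $\phi-1$ equal $u_t$ on the middle half of $J_t$, vanish outside $\bigcup_tJ_t$, and interpolate linearly in between. As $u_t/\beta^t$ is periodic, $\phi$ is Lipschitz. Also $1\le\phi(x)\le1+x^+$.

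Suppose that a stationary solution exists, and fix $M$ with $\mathbb P(|Z_0|\le M)>0$. Consider the event

$$|Z_0|\le M,\qquad|Y_t-u_{t+n}|\le\varepsilon\beta^{t+n}\quad\text{for all }t\ge0.\tag{4.10}$$

If its conditions hold before time $t$, then (2.3) gives

$$|X_t-x_{t+n}|\le\varepsilon\|h\|_1\beta^{t+n}+C\rho^t\beta^n+C .$$

Choose $\varepsilon$ small, then $m$ and $n$ large, so that this is at most $\eta\beta^{t+n}$ for all $t\ge m$. At those times, $Y_t$ is conditionally Poisson with mean $1+u_{t+n}$. By Chebyshev's inequality, the condition at time $t$ then fails with probability at most $C_\varepsilon\beta^{-t-n}$. These probabilities sum to less than $1/2$ for large $n$. The first $m$ conditions have positive probability, since $\phi\ge1$.

So (4.10) has positive probability. On this event, for small $\varepsilon$, we have $\max_{t\le s<t+T}Y_s\to\infty$. This contradicts stationarity. ∎

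## 5. Useful Lemmas

**Lemma 9.** *Under (I-1), condition (S-1) is equivalent to $\Lambda<1$. If $\Lambda>1$, there is an orbit with $u_0=1$ and $u_t\le C\Lambda^t$ for $t\le0$. The set $\{(a,b):\Lambda=1\}$ is Lebesgue-null.*

*Proof.* If $u$ is an orbit, then $h*u$ is a bounded trajectory of $F$ on $\mathbb Z_{\le0}$. It must vanish if $\Lambda<1$.

Conversely, assume (S-1). Take a forward trajectory of $F$ starting in the unit ball, and put $u_t=x_t^+\mathbf 1_{t\ge0}$. As in (2.3), $|x_t-(h*u)_t|\le C\rho^t$, so the defect of $u$ is at most $C\rho^t$. Theorem 6 gives uniform geometric decay of $u$, and then of $x$. Thus $\Lambda<1$.

For $s>0$, replacing $(a_j,b_j)$ by $(s^ja_j,s^jb_j)$ changes $h_j$ into $s^jh_j$, trajectories $x_t$ into $s^tx_t$, and $\Lambda$ into $s\Lambda$.

If $\Lambda>1$, take $s=1/\Lambda$. The new coefficients satisfy (I-1) and have growth rate 1, so they admit a nonzero orbit $\tilde u$. Then $\Lambda^t\tilde u_t$ is an orbit of $h$, which we shift and rescale.

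Finally, the images of the Borel set $\{\Lambda=1\}$ under these invertible linear maps are pairwise disjoint. Uncountably many disjoint sets cannot all have positive measure. ∎

**Lemma 10.** *Let $Y$ have mean $e^x$ and be either Poisson or negative binomial with fixed shape $r$. Put $U=\ln(1+Y)$. With constants independent of $x$, the following hold for $s\ge0$.*

*(i) $\mathbb P(U>x^++s)\le C\exp(-ce^s)$.*

*(ii) $\mathbb P(U<x^+-s)$ is at most $C\exp(-ce^s)$ in the Poisson case, and at most $Ce^{-rs}$ in the negative binomial case.*

*(iii) In the negative binomial case, for each $A\geq0$ there is $c_A>0$ such that*

$$\mathbb P(|U-v|\le1)\ge c_Ae^{-r(x^+-v)}\quad\text{if }v=0\text{ or }0<v\le x+A .$$

*(iv) Both kernels satisfy (A-1), the moment bound in (A-2) with $\ell=1$, and the kernel conditions in (A-3)(b).*

*Proof.* The two moment generating functions are

$$\exp\big(e^x(e^\theta-1)\big)\qquad\text{and}\qquad\big(1-e^x(e^\theta-1)/r\big)^{-r}.$$

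For small $c$, both are bounded in $x$ at $\theta=ce^{-x^+}$. Markov's inequality gives (i).

For $s\ge1$, the event in (ii) forces $x>s$ and $Y<e^{x-1}$. In the Poisson case, Chernoff's inequality bounds its probability by $\exp(-(1-2/e)e^x)\le\exp(-e^s/4)$.

In the negative binomial case, $\mathbb P(Y=y)$ lies within constant factors of

$$(1+y)^{r-1}e^{-rx^+}(1+re^{-x})^{-y}.$$

Summing over $1+y<e^{x^+-s}$ completes (ii).

For (iii), take $y=0$ if $v=0$. Otherwise, sum over $e^v\le1+y\le e^{v+1}$. There are at least $(e-2)e^v$ such integers, and for them the last factor is at least $\exp(-re^{A+1})$.

By (i) and (ii), $\mathbb E|U-x^+|$ is bounded. Both laws charge every nonnegative integer. Both are mixtures of Poisson laws with mean $\Gamma e^x$, where $\mathbb E\Gamma=1$. The total variation distance between the laws at $x$ and $x'$ is therefore at most $|e^x-e^{x'}|$. This proves (iv). ∎

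The last lemma is a standard route from coupling to uniqueness; compare [12].

**Lemma 11.** *Consider (2.1) or a Hawkes process. Suppose that no two stationary solutions with finite mean have mutually singular laws on positive times. Then there is at most one such solution, and it is ergodic.*

*Proof.* An invariant event agrees almost surely with an event determined by the past before any given time. It also agrees almost surely with an event determined by positive times.

By the first fact, conditioning on an invariant event preserves the conditional laws that define the model. It also preserves the law of $\xi$, which is ergodic. If the event had probability strictly between 0 and 1, conditioning on it and on its complement would give two solutions. By the second fact, these would be singular on positive times.

Every solution is thus ergodic. The average of two distinct solutions would be a non-ergodic solution, so there is at most one. ∎
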